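\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=0.9in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\En}{\mathcal E_n}
\newcommand{\one}{\mathbf 1}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}
\newcommand{\dto}{\stackrel{d}{\longrightarrow}}

\title{\bf Optimal Unit Root Testing for Count Time Series with Unknown Dispersion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines the best local power for testing a unit root in a first-order count autoregression whose intercept and conditional distribution are unknown. The conditional variance is an unknown regularly varying function of the last count, with exponent $p\in[0,2]$. This covers INAR, Poisson INARCH, branching, negative binomial and mixed Poisson models. It is proved that the detection rate has phase transitions at $p=1$ and $p=3/2$, and that all the limit experiments belong to one family, indexed by a consistently estimable number. A single weighted least squares test has exact asymptotic size, uniformly across both transitions. It is asymptotically most powerful against every local alternative when $p<1$ or $p\geq3/2$, and a point-optimal version attains the power envelope in between. Knowing that the counts are Poisson or negative binomial would bring no gain. In contrast, the existing conditional least squares test rejects a true unit root with probability tending to one when $p>1$.
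\end{abstract}

{\it \textbf{Keywords}:} Adaptive testing; Bessel process; Count time series; Overdispersion; Power envelope.

\section{Introduction}

First-order autoregressions with a root near one are well understood when the noise is additive; see Chan and Wei (1987) and Phillips (1987). The test of Dickey and Fuller (1979) needs no model for the noise distribution. The best local power is also known (Elliott et al., 1996; Jansson, 2008), even when the volatility changes over time (Boswijk and Zu, 2018). The counterpart for counts is a Markov chain on $\mathbb N_0=\{0,1,\ldots\}$ with
\[
E(X_t\mid X_{t-1}=x)=\beta+\alpha x,\qquad \mathrm{Var}(X_t\mid X_{t-1}=x)=v(x).
\]
Since the variance now depends on the level, the theory near $\alpha=1$ has been built one model at a time.

For the INAR(1) process, Isp\'any et al.\ (2003) obtained a normal limit at the rate $n^{3/2}$ for the conditional least squares (CLS) estimator. Drost et al.\ (2009) found the efficient test within that model, which relies on the fact that its paths cannot decrease when $\alpha=1$. For critical branching processes with immigration, Wei and Winnicki (1990) obtained the rate $n$ for weighted least squares. Barreto-Souza and Chan (2024) proved that the nearly unstable Poisson INARCH process converges to a Cox--Ingersoll--Ross (CIR) diffusion, and they proposed a CLS unit root test for known $\beta$. More recent work treats affine processes with an unknown intercept (Anne et al., 2026), inference on the intercept (Lu, 2026; Lu and Isp\'any, 2026), and softplus links (Lu and Zhu, 2026).

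In all these papers the conditional variance is affine in the state. Overdispersed counts often follow instead the power law $v(x)\approx\sigma^2x^p$ of Taylor (1961), and mixed Poisson models have $p=2$. Barreto-Souza and Chan (2024, Section 7) suggest that their approach carries over to such models. We show that it does not when $p>1$: the rescaled counts have no nontrivial diffusion limit, and the CLS statistic tends to $-\infty$ under the null hypothesis. The dispersion therefore decides the outcome of the test, although it is rarely known.

The goal of this paper is a test of $\mathtt H_0:\alpha=1$ against $\mathtt H_1:\alpha<1$ that is valid and optimal without knowledge of $\beta$, $v$, $p$ or the conditional distribution. The smallest detectable value of $1-\alpha$ turns out to be of order $1/r_n$. For $v(x)\sim\sigma^2x^p$, the rates are as follows.
\begin{center}
\begin{tabular}{lll}
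\hline
Exponent & Order of $r_n$ & Null limit of the weighted $t$-statistic\\
\hline
$0\leq p<1$ & $n^{(3-p)/2}$ & standard normal\\
$p=1$ & $n$ & functional of a CIR process\\
$1<p<3/2$ & $n^{2-p}$ & functional of reflected Brownian motion\\
$p=3/2$ & $\sqrt{n\log n}$ & standard normal\\
$3/2<p\leq2$ & $\sqrt n$ & standard normal\\
\hline
\end{tabular}
\end{center}
These limits form one continuous family, so the test can be calibrated without deciding which row applies. Our main result, Theorem \ref{main}, establishes its size, gives a power bound against every local alternative, and shows that the bound is attained. We are not aware of an earlier unit root test for counts that is valid across these regimes.

Several ingredients are borrowed. Estimated inverse-variance weights are known to be efficient for ergodic chains with finite information (Wefelmeyer, 1996, 1997; see also Aknouche and Francq, 2023), and the tilting of kernels in Section \ref{sec:test} is a standard device of that theory. For branching processes, our limit for the weighted estimator is that of Wei and Winnicki (1990). Stationarity caused by a growing variance is familiar from Nelson (1990) and Conley et al.\ (1997). For diffusions, Rodrigues and Rubia (2004) studied by simulation how level-dependent volatility affects unit root tests, and Kim and Park (2017) gave limit theorems for non-integrable functionals. Our use of limit experiments and point-optimal tests follows Jeganathan (1995) and Elliott et al.\ (1996).

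Section \ref{sec:model} defines the model and proves the basic limit theorem. Section \ref{sec:wls} shows the failure of CLS and constructs the weighted estimator. Section \ref{sec:test} contains the test and its optimality. Limitations and open problems are collected in Section \ref{sec:disc}.

\section{Model and the Limit Theorem}\label{sec:model}

We let the whole transition kernel depend on the sample size. This covers local alternatives and uniformity under the null at the same time. Everywhere, $n$ may be restricted to a subsequence.

\begin{definition}\label{def}
For each $n$, let $X_0=\kappa,X_1,\ldots$ be a Markov chain on $\mathbb N_0$ with kernel $Q_n$ and fixed starting value $\kappa$. Suppose that $Q_n(x,\cdot)$ has mean $\beta_n+\alpha_nx$ for every $x$, and denote its variance by $v_n(x)$. Put $\En=\{0,\ldots,\lfloor n\log n\rfloor\}$. We call $(Q_n)$ a \emph{nearly unstable sequence} if the following conditions hold.
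\begin{enumerate}
\item[(A1)] $\alpha_n\leq1$, $\alpha_n\to1$, $\beta_n\to\beta\in(0,\infty)$, and $Q_n$ converges pointwise to a kernel $Q$.
\item[(A2)] For some $\delta\in(0,1]$ and $C<\infty$, and all $n$ and $x\in\En$,
\[
1/C\leq v_n(x)<\infty,\qquad \sum_y|y-\beta_n-\alpha_nx|^{2+\delta}Q_n(x,y)\leq Cv_n(x)^{1+\delta/2}.
\]
\item[(A3)] For some $p\in[0,2]$, $v_n(y_n)/v_n(x_n)\to\lambda^p$ whenever $x_n,y_n\in\En$, $x_n\to\infty$ and $y_n/x_n\to\lambda\in(0,\infty)$.
\item[(A4)] With $N=\lceil\beta n\rceil$, the limit $\rho=\lim\beta N/v_n(N)$ exists in $[0,\infty]$.
\item[(A5)] If $p\geq3/2$, then $Q$ has at most one invariant probability.
\end{enumerate}
It is a \emph{null sequence} if $\alpha_n=1$ for all $n$. Its \emph{index} is $\nu=\rho+1-p\in[-1,\infty]$.
\end{definition}

\begin{remark}
For a fixed kernel, (A3) is regular variation of $v$. Condition (A4) only selects a subsequence, and (A5) holds if $Q$ is irreducible. Given moments of order $2+\delta$, the definition covers INAR(1) processes with $(1-\alpha_n)n\log n\to0$ ($p=0$), Poisson INARCH and other nondegenerate branching processes with immigration ($p=1$), and mixed Poisson models ($p=2$). It also covers negative binomial models with mean $\lambda=\beta_n+\alpha_nx$ and variance $\lambda+\sigma^2\lambda^p$, for $1\leq p\leq2$.
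\end{remark}

We write $v=v_n$, $g(x)=x/v(x)$, $\theta_n=1-\alpha_n$, $\Delta_t=X_t-X_{t-1}$ and $W_t=X_t-\beta_n-\alpha_nX_{t-1}$. \emph{A sum without limits runs over $1\leq t\leq n$, and inside it $X$, $\Delta$, $W$ stand for $X_{t-1}$, $\Delta_t$, $W_t$.} The symbols $P_x$ and $E_x$ refer to one transition from $x$. Positive constants $c,C$ do not depend on $n$, and inequalities are meant for large $n$.

Since $X_t+\beta_n(k-t)$, $t\leq k$, is a nonnegative supermartingale,
\begin{equation}\label{max}
P\Big(\max_{t\leq k}X_t>a\Big)\leq(\kappa+\beta_nk)/a.
\end{equation}
Hence, for fixed $K$, the chain stays in $\En$ until time $Kn$ with probability tending to one. In all estimates we tacitly stop the sums when it first leaves $\En$.

By (A2) and H\"older's inequality, $c\sqrt{v(x)}\leq E_x|W|\leq2(\beta_n+x)$. This and the Paley--Zygmund inequality for $(W-a)^2$ give
\begin{equation}\label{anti}
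v(x)\leq C(1+x)^2,\qquad P_x\big(|W-a|\geq c\sqrt{v(x)}\big)\geq c\qquad(x\in\En,\ a\in\mathbb R).
\end{equation}
Iterating (A3) over dyadic intervals gives Potter's bounds: for each $\epsilon>0$ and all $x\leq y$ in $\En$,
\begin{equation}\label{potter}
c_\epsilon\Big(\frac{1+y}{1+x}\Big)^{p-\epsilon}\leq\frac{v(y)}{v(x)}\leq C_\epsilon\Big(\frac{1+y}{1+x}\Big)^{p+\epsilon}.
\end{equation}
In particular, $\nu=\infty$ if $p<1$, $\nu=\rho$ if $p=1$, and $\nu=1-p$ if $p>1$.

We also use the inequality $E|\sum d_t|^a\leq2\sum E|d_t|^a$ for martingale differences and $1\leq a\leq2$ (von Bahr and Esseen, 1965). After stopping, it yields the following fact.
\begin{enumerate}
\item[(M)] Let $\xi_t$ be martingale differences with uniformly bounded conditional moments of order $1+\delta/2$. If $b_t$ is predictable, $|b_t|\leq\epsilon_n\to0$ and $\sum|b_t|=O_p(1)$, then $\sum b_t\xi_t\pto0$.
\end{enumerate}

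The next lemma bounds the variance accumulated below a given level. It has the same form for every dispersion.

\begin{lemma}\label{occ}
Consider any nearly unstable sequence. For $k\geq n$ and $y\geq1$,
\begin{equation}\label{occ0}
E\sum_{t\leq k}v(X_{t-1})\one\{X_{t-1}\leq y\}\leq Cky.
\end{equation}
Consequently, for $1\leq y\leq n\log n$,
\begin{align}
E\sum v(X)(1+X)^s\one\{X\leq y\}&\leq C_sny^{1+s}\qquad(s>-1),\label{occ1}\\
E\sum v(X)(1+X)^s\one\{X>y\}&\leq C_sny^{1+s}\qquad(s<-1),\label{occ2}\\
E\sum v(X)g(X)^2\one\{X\leq y\}&\leq Cn\sum_{x\leq y}g(x)^2.\label{occ3}
\end{align}
If $p>1$, the empirical distribution $\pi_n$ of $X_0,\ldots,X_{n-1}$ is tight in $\ell^1(\mathbb N_0)$, and $Q$ has an invariant probability $\pi$, which has infinite mean. If $p\geq3/2$, then $\pi_n\pto\pi$.
\end{lemma}

\begin{proof}
Let $F(0)=0$ and $F'(x)=x\wedge2y$. Then
\[
F(X_t)-F(X_{t-1})\geq F'(X_{t-1})\Delta_t+\tfrac12(\Delta_t^2\wedge y^2)\one\{X_{t-1}\leq y\}.
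\]
The first term on the right has conditional mean at least $-2y\theta_nX_{t-1}$, and $0\leq F(x)\leq2yx$. Therefore
\[
\tfrac12E\sum_{t\leq k}(\Delta_t^2\wedge y^2)\one\{X_{t-1}\leq y\}\leq2y\Big(EX_k+\theta_n\sum_{t\leq k}EX_{t-1}\Big)=2y(\kappa+\beta_nk).
\]
By (\ref{anti}), $E_x(\Delta^2\wedge y^2)\geq cv(x)$ for $x\leq y$. This proves (\ref{occ0}). Summation over dyadic intervals gives (\ref{occ1})--(\ref{occ3}); for the last one, note that $g$ changes by a bounded factor over adjacent dyadic intervals.

If $p>1$, then $1\leq Cv(x)(1+x)^s$ for some $s<-1$, so (\ref{occ2}) gives tightness. For each $y$, the martingale average $n^{-1}\sum[\one\{X_t=y\}-Q_n(X_{t-1},y)]$ tends to zero in $L^2$. Every limit point of $\pi_n$ is thus almost surely an invariant probability of $Q$, and (A5) identifies it when $p\geq3/2$. By (A2) and (\ref{anti}), the mean and variance of $Q_n(x,\cdot)$ converge to those of $Q(x,\cdot)$. A finite invariant mean $m$ would therefore satisfy $m=\beta+m$, which is impossible.
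\end{proof}

We now define a centering $\mu_n$ and a rate $r_n$, in three cases.
\begin{enumerate}
\item[(a)] If $\nu=\infty$, let
\[
\mu_n=\frac{1-p}{2-p}\,N,\qquad r_n^2=\frac{nN^2}{(3-p)(2-p)^2v(N)}.
\]
\item[(b)] If $-1/2<\nu<\infty$, let $\mu_n=0$ and $r_n=Ng(N)$.
\item[(c)] If $\nu\leq-1/2$, that is $p\geq3/2$, let $v_\infty$ be the variance function of $Q$ and $g_\infty(x)=x/v_\infty(x)$. Put $\mu_n=\mu=\pi(g_\infty)/\pi(1/v_\infty)$ and
\[
H_n=\sum_{x\leq n}g(x)^2,\qquad H=\sum_{x\geq0}g_\infty(x)^2,\qquad \mathcal I=\sum_{x\geq0}\pi(x)\frac{(x-\mu)^2}{v_\infty(x)}>0.
\]
Let $r_n^2=2\beta nH_n$ if $H=\infty$, and $r_n^2=n\{\mathcal I+2\beta(H_n-H)\}$ otherwise.
\end{enumerate}
In (c), the bound (\ref{occ3}) gives $\mathcal I<\infty$ when $H<\infty$, and Fatou's lemma gives $\liminf H_n\geq H>0$. Thus $r_n^2\asymp nH_n\geq cn$. For $p>3/2$ we simply have $r_n^2\sim n\mathcal I$.

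The normalized score and information for $\alpha$ are
\[
S_n=\sum a_n(X)\frac{W}{\sqrt{v(X)}},\qquad I_n=\sum a_n(X)^2,\qquad\text{where }a_n(x)=\frac{x-\mu_n}{r_n\sqrt{v(x)}}.
\]
On $\En$ we have $x^2/v(x)\leq n^{2-p+o(1)}$. Also $r_n^2=n^{3-p+o(1)}$ in (a), $r_n^2=n^{4-2p+o(1)}$ in (b), and $\mu_n$ is bounded unless $p<1$. It follows that, for some $\epsilon>0$,
\begin{equation}\label{small}
\max_{x\in\En}|a_n(x)|\leq n^{-\epsilon},\qquad \mu_n/r_n\to0.
\end{equation}

The limit $(S,I)$ depends only on $\nu$. For $\nu=\infty$ or $\nu\leq-1/2$, let $S\sim\mathcal N(0,1)$ and $I=1$. Otherwise put $\rho=\nu\vee0$, let $B$ be a standard Brownian motion, and let $R\geq0$ be the Bessel process defined by
\begin{equation}\label{bessel}
R_u^2=2\int_0^uR\,dB+(1+2\rho)u.
\end{equation}
This equation has a unique strong solution (Revuz and Yor, 1999, Chapter XI). The process $L=R-B$ equals $\rho\int_0^uR_s^{-1}ds$ if $\rho>0$, and $-\min_{s\leq u}B_s$ if $\rho=0$. Almost surely there is exactly one time $\tau$ with $L_\tau=1$. We set
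\[
S=\int_0^\tau R^{\nu\wedge0}\,dB,\qquad I=\int_0^\tau R_u^{2(\nu\wedge0)}\,du.
\]
The integrals exist because $2\nu>-1$.

\begin{theorem}\label{limit}
Along every null sequence, $(S_n,I_n)\dto(S,I)$. If $1\leq p<3/2$ and $\phi$ is bounded and continuous, then also
\begin{equation}\label{info}
\sum a_n(X)^2\phi(X/N)\dto\mathcal M(\phi)=
\begin{cases}2\int_0^1s\phi(s)\,ds,&\nu=\infty,\\[2pt]
\int_0^\tau R_u^{2-2p}\phi(R_u)\,du,&\nu<\infty.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
In cases (a) and (c), the first assertion follows from $I_n\pto1$ by the martingale central limit theorem, since (A2) and (\ref{small}) give the Lindeberg condition.

\medskip\noindent\emph{Case (a).} Here $p\leq1$ and $\max_{x\leq Kn}v(x)=o(n)$. By (\ref{max}) and Doob's inequality, $\max_{t\leq n}|X_t/N-t/n|\pto0$. We claim that
\begin{equation}\label{riemann}
\frac{v(N)}n\sum\frac{(X/N)^j}{v(X)}\pto\int_0^1s^{j-p}\,ds
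\end{equation}
for $j=2$, and also for $j=0,1$ if $p<1$. By (A3), the terms with $t>\epsilon n$ form a convergent Riemann sum. If $j>p$, the remaining terms contribute $O(\epsilon)$ by (\ref{potter}).

For $j=0$, choose $p'\in(p,1)$ and put $b=1-p'$. We have $(1+u)^b\geq1+bu-u^2$ for $u\geq-1$, and $v(x)\leq C(1+x)^{p'}$. Hence, for a large constant $y$,
\[
E_x(x+\Delta+y)^b-(x+y)^b\geq b\beta_n(x+y)^{b-1}-\{v(x)+\beta_n^2\}(x+y)^{b-2}\geq c(1+x)^{-p'}.
\]
Summation and Jensen's inequality give $E\sum_{t\leq k}(1+X_{t-1})^{-p'}\leq Ck^b$. Since $v(N)/v(x)\leq C\{N/(1+x)\}^{p'}$ for $x\leq N$, the terms with $t\leq\epsilon n$ contribute $O_p(\epsilon^b)$, uniformly in small $\epsilon$. This proves (\ref{riemann}), and so
\[
I_n\pto(3-p)(2-p)^2\int_0^1\Big(s-\frac{1-p}{2-p}\Big)^2s^{-p}\,ds=1.
\]
For $p=1$, the same Riemann sum gives (\ref{info}).

\medskip\noindent\emph{Case (b).} Here $1\leq p<3/2$ and $\nu\wedge0=1-p$. Write $x_t=X_t/N=x_0+\ell_t+M_t$, where
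\[
\ell_t=\frac{\beta_nt}N,\qquad M_t=\frac1N\sum_{j\leq t}W_j,\qquad A_t=\langle M\rangle_t=\frac1{N^2}\sum_{j\leq t}v(X_{j-1}).
\]
We use an auxiliary clock, in the manner of Kurtz (1991), and evaluate these processes at the stopping times $t(s)=\min\{t:\ell_t+A_t\geq s\}\leq Cns+1$. The steps of $\ell+A$ are uniformly $o(1)$. So the time-changed $\ell$ and $A$ are increasing with sum $s+o(1)$, and they are tight with continuous limits. By (A2), the time-changed $M$ satisfies the Lindeberg condition and has bounded moments of order $2+\delta$ at each $s$. It is therefore also tight with continuous limits (Jacod and Shiryaev, 2003, Theorem VI.4.13). In any joint limit $(x,\ell,A,M)$, the process $M$ is a continuous martingale, and
\[
\langle M\rangle=A,\qquad x=\ell+M\geq0,\qquad \ell(s)+A(s)=s.
\]

Before passing to the limit, $x_{t-1}(\ell_t-\ell_{t-1})=\beta_ng(X_{t-1})(A_t-A_{t-1})$. By (A3) and (A4), $\beta_ng(\lfloor Nz\rfloor)\to\rho$ locally uniformly in $z>0$. Thus $x\,d\ell=\rho\,dA$ on $\{x>0\}$. By (\ref{occ0}), $E\int_0^s\one\{x<\epsilon\}\,dA\leq C_s\epsilon$, so $dA$ does not charge $\{x=0\}$. We conclude that
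\begin{equation}\label{balance}
x\,d\ell=\rho\,dA.
\end{equation}
If $A$ were constant on an interval, then $M$ would be constant there and both $\ell$ and $x$ would grow at unit speed, contradicting (\ref{balance}). If $A(\infty)$ were finite, then $M$ would converge and $\int x\,d\ell$ would diverge, which is again a contradiction. So $A$ has a continuous inverse on $[0,\infty)$.

By L\'evy's characterization, $B=M\circ A^{-1}$ is a Brownian motion. The processes $R=x\circ A^{-1}$ and $L=\ell\circ A^{-1}$ satisfy $R=B+L$ and $R\,dL=\rho\,du$, and It\^o's formula gives (\ref{bessel}). Moreover, $\ell_n\to1$ and $L$ takes the value one only at $\tau$. The clock time $\ell_n+A_n$ at which the sample ends therefore converges, jointly with the processes, to $A^{-1}(\tau)$.

Now
\[
S_n=\sum\frac{g(X)}{g(N)}(M_t-M_{t-1}),\qquad I_n=\sum\frac{g(X)^2}{g(N)^2}(A_t-A_{t-1}),
\]
and $g(\lfloor Nz\rfloor)/g(N)\to z^{1-p}$ locally uniformly in $z>0$. Insert a continuous cutoff in $z=X/N$ that vanishes below $\epsilon/2$ and equals one above $\epsilon$. The resulting sums converge to the corresponding integrals. For $S_n$ this is Theorem 2.2 of Kurtz and Protter (1991), which applies to jointly convergent integrands and martingale integrators with bounded expected quadratic variations. To remove the cutoff, fix $s\in(-1,2-2p)$. By (\ref{potter}), $g(y)^2/g(N)^2\leq C_K\{(1+y)/N\}^s$ for $y\leq KN$. Then (\ref{occ1}) gives
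\begin{equation}\label{cut}
E\sum a_n(X)^2\one\{X\leq\epsilon N\}\leq C_K\epsilon^{1+s},\qquad 1/N\leq\epsilon\leq K.
\end{equation}
This controls the omitted part of $I_n$ and the variance of the omitted part of $S_n$. Letting $\epsilon\to0$ proves both assertions. Note that (\ref{cut}) did not use $\alpha_n=1$.

\medskip\noindent\emph{Case (c).} For an integer $y\geq1$, put
\[
\Gamma_n(y)=\sum v(X)g(X)^2\one\{X>y\},\qquad H_n(y)=\sum_{y<x\leq n}g(x)^2.
\]
Call a quantity \emph{negligible} if its ratio to $nH_n$ tends to zero in probability as $n\to\infty$ and then $y\to\infty$. By Lemma \ref{occ},
\[
r_n^2I_n=n\sum_{x\leq y}\pi(x)\frac{(x-\mu)^2}{v_\infty(x)}+o_p(n)+\{1+O(1/y)\}\Gamma_n(y),
\]
while $H_n(y)=H_n-\sum_{x\leq y}g_\infty(x)^2+o(1)$. By the definition of $r_n$, it suffices to show that $\Gamma_n(y)-2\beta nH_n(y)$ is negligible. If $p>3/2$, then $g(x)^2\leq C(1+x)^s$ for some $s<-1$, and each of the two terms is negligible by (\ref{occ2}).

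Let $p=3/2$. By (A3), the sum of $g^2$ over $(x,Kx]$ is asymptotic to $xg(x)^2\log K$, and also to $Kxg(Kx)^2\log K$. As $K$ is arbitrary, $n^2g(n)^2$ and $nyg(y)^2$ are negligible. Define
\[
f(z)=g(\lceil z\rceil)^2\one\{y<z\leq n\},\qquad F(x)=\int(z-x)^+f(z)\,dz.
\]
Taylor's formula gives
\[
F(X_n)-F(\kappa)=\beta_n\sum F'(X)+\sum F'(X)W+\sum D_t,\qquad D_t=\Delta_t^2\int_0^1(1-u)f(X_{t-1}+u\Delta_t)\,du.
\]
By (\ref{potter}), $0\leq F\leq Cn^2g(n)^2$ and $|F'(x)|\leq Cng(n)^2\{n/(1+x)\}^{1/4}\one\{x\leq n\}$. By (\ref{occ1}) with $s=-1/2$, the martingale term has standard deviation at most $Cn^2g(n)^2$. Also $F'=-H_n(y)$ on $[0,y]$, $|F'|\leq H_n$, and $\pi_n$ is tight. Hence $\sum D_t-\beta nH_n(y)$ is negligible.

It remains to compare $\sum D_t$ with $\Gamma_n(y)/2$. For a transition from $x$ we have
\begin{equation}\label{rem}
D\leq C\Delta^2g(x\vee y)^2.
\end{equation}
Indeed, $f(z)\leq Cg(x\vee y)^2$ for $z\geq x/2$, which covers $\Delta\geq-x/2$. For $\Delta<-x/2$ we use $D\leq\int_0^xzf(z)\,dz\leq Cx^2g(x)^2\one\{x>y\}$. By (\ref{rem}) and (\ref{occ0}), the states in $[0,2y)\cup(n/2,Kn]$ contribute at most $Cnyg(y)^2+CKn^2g(n)^2$ in expectation to either sum. States above $Kn$ are excluded by (\ref{max}).

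For $2y\leq x\leq n/2$ and large $n$,
\[
E_x|D-\tfrac12g(x)^2W^2|\leq\epsilon_y\,g(x)^2v(x),\qquad\text{where }\epsilon_y\to0\text{ as }y\to\infty.
\]
To see this, fix a small $\eta>0$. On $\{|\Delta|\leq\eta x\}$, the ratio $f(x+u\Delta)/g(x)^2$ is close to one by (A3). The complement is handled by (\ref{rem}) and (A2), since $v(x)/x^2\to0$. Further, $E_x|\Delta^2-W^2|\leq C\sqrt{v(x)}=o(v(x))$. By (\ref{occ3}), the accumulated error is negligible. Finally, (M) with $b_t=g(X_{t-1})^2v(X_{t-1})/(nH_n)$ on these states allows us to replace $W^2$ by $v(X)$.
\end{proof}

Let $G_\nu$ be the distribution function of $T=S/\sqrt I$, and put $\mathcal O=(-1/2,0)\cup(0,\infty)$. The following result will allow us to use an estimated index.

\begin{proposition}\label{laws}
For $\nu\in\mathcal O$, the pair $(S,I)$ has a density, and its law is weakly continuous in $\nu$. Each $G_\nu$ is continuous, and $\nu\mapsto G_\nu$ is continuous on $[-1,\infty]$ for the uniform norm.
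\end{proposition}

\begin{proof}
Let $0<\nu<\infty$. The process $Y(s)=R(L^{-1}(\nu s))$ satisfies $L^{-1}(\nu s)=\int_0^sY$. It is therefore a CIR process, $dY=\nu\,ds+\sqrt Y\,d\widetilde B$ with $Y(0)=0$. We have $S=Y(1/\nu)-1$ and $I=\int_0^{1/\nu}Y$, so by scaling
\begin{equation}\label{cir}
(\nu S,\nu^2I)\stackrel d=\Big(Y(1)-\nu,\ \int_0^1Y(s)\,ds\Big).
\end{equation}
The variable $Y(1)$ has a gamma law. By Pitman and Yor (1982),
\[
E\big(e^{-2b^2\int_0^1Y}\mid Y(1)=y\big)=(b/\sinh b)^{2\nu}\,e^{2y(1-b\coth b)},
\]
and each factor is a Laplace transform in $b^2$. The first belongs to a series of independent gamma variables. So the conditional law has a density, and $(S,I)$ has one too.

Let $-1/2<\nu<0$ and $q=1+\nu$. Stopping the integrals when $L$ exceeds $h$ gives a L\'evy process $(S_h,I_h)\stackrel d=(h^qS,h^{2q}I)$. Each excursion of $R$ produces a jump with two positive coordinates, because It\^o's formula gives $\int R^\nu dB=-\frac\nu2\int R^{\nu-1}du$ over an excursion. By scaling, the support of the L\'evy measure contains a curve $\{(hs,h^2i):h>0\}$ with $s,i>0$. No nonzero linear form maps this curve into $2\pi\mathbb Z$. Hence the continuous function $\Psi(a,b)=-\log|Ee^{\mathrm i(aS+bI)}|$ is positive off the origin. As $\Psi(h^qa,h^{2q}b)=h\Psi(a,b)$, the characteristic function is integrable, and there is a density.

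For $\nu=0$, we have $S=-1$ and $I$ is the hitting time of $-1$ by $B$. So $T\stackrel d=-|Z|$ with $Z\sim\mathcal N(0,1)$. Thus every $G_\nu$ is continuous.

To prove continuity in $\nu$, use the same $B$ for all indices. On $(-1/2,0]$, apply dominated convergence. For $0\leq\nu<\nu'$, the comparison theorem shows that the difference of the two solutions $R^2$ of (\ref{bessel}) is a nonnegative submartingale with mean $2(\nu'-\nu)u$. So $R$ and $L$ are continuous in $\nu$, locally uniformly in probability. Then $(S,I)=(B_\tau,\tau)$ is continuous in probability on $[0,\infty)$.

As $\nu\to\infty$, (\ref{cir}) gives $\nu I\pto1/2$. For $\nu<0$, write $I=\int_0^\infty z^{2\nu}l(z)\,dz$, where $l$ is the occupation density of $R$ up to $\tau$. It is continuous with compact support, and $l(0+)=2L_\tau=2$. Hence $(1+2\nu)I\to2$ as $\nu\downarrow-1/2$. Since $S$ is a Brownian motion evaluated at $I$, we get $T\dto\mathcal N(0,1)$ at both ends. Weak convergence to a continuous distribution function is uniform, which finishes the proof.
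\end{proof}

\begin{remark}
The Poisson INARCH model has $\nu=\beta$. At $\nu=1/4$, the process $4Y$ is a squared Brownian motion, and $G_\nu$ is the classical Dickey--Fuller distribution.
\end{remark}

\section{Conditional and Weighted Least Squares}\label{sec:wls}

We first examine the CLS estimator $\widetilde\alpha_n=\sum X_{t-1}(X_t-\beta)/\sum X_{t-1}^2$, with $\beta$ known. The test of Barreto-Souza and Chan (2024) rejects when $n(\widetilde\alpha_n-1)$ is below a constant.

\begin{proposition}\label{cls}
Let $Q$ be a fixed irreducible kernel with $\alpha=1$ and $\beta>0$ that satisfies (A2) and (A3) with $p>1$. Then the chain is positive recurrent, $n^{-1}\max_{t\leq n}X_t$ is bounded away from $0$ and $\infty$ in probability, and $n(\widetilde\alpha_n-1)\pto-\infty$.
\end{proposition}

In particular, any normalization that makes the process $X_{\lfloor ns\rfloor}$ tight sends its finite-dimensional distributions to zero. No fixed critical value can repair the test.

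\begin{proof}
Lemma \ref{occ} gives positive recurrence, so $X_n=O_p(1)$ and $\sum W=-\beta n+O_p(1)$. Put $V=\sum v(X)$. By (\ref{max}) and (\ref{occ0}), $V=O_p(n^2)$. Chebyshev's inequality for the stopped martingale and (\ref{occ0}) give
\[
P\Big(\Big|\sum W\Big|\geq\beta n/2,\ V\leq\epsilon n^2\Big)\leq C\epsilon,\qquad P\Big(V>\epsilon n^2,\ \max_{t\leq n}X_t\leq\epsilon^2n\Big)\leq C\epsilon.
\]
So $V/n^2$ and $\max X_t/n$ are bounded away from zero in probability. By (\ref{potter}), $\sum X^2\leq n^{2-p+o(1)}V$. If $p<2$, then (M) gives $\sum\Delta^2/V\pto1$. If $p=2$, we use
\[
\max_{t\leq n}X_t^2\leq\kappa^2+2\Big(\sum\Delta^2\Big)^{1/2}\Big(\sum X^2+X_n^2\Big)^{1/2}.
\]
In either case, for each $\epsilon>0$ and with probability tending to one, $\sum\Delta^2\geq n^{2-\epsilon}$ and $\sum X^2\leq n^{4-p+\epsilon}$. The result follows from $\widetilde\alpha_n-1=\sum XW/\sum X^2$ and
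\[
2\sum XW=X_n^2-\kappa^2-\sum\Delta^2-2\beta\sum X\leq O_p(1)-\sum\Delta^2.\qedhere
\]
\end{proof}

We now construct weights from the data. Divide $\mathbb N_0$ into \emph{cells} according to the value of $\lfloor\log n\cdot\log(1+x)\rfloor$, and let $m=\lceil\exp\sqrt{\log n}\,\rceil$. The first $m$ transitions that start in a cell are its \emph{training} transitions. Let $\widehat v$ be the sample variance of their increments, with divisor $m$. Set $w_t=0$ for training transitions, and $w_t=1/\widehat v$ for all later transitions from that cell (with $w_t=0$ if $\widehat v=0$). These weights are predictable. Only $O(\log^2n)$ cells meet $\En$, so there are at most $n^{o(1)}$ training transitions. Define
\[
J=\sum w_t,\qquad \overline X=\frac1J\sum w_tX,\qquad \widehat S=\sum w_t(X-\overline X)\Delta,\qquad \widehat I=\sum w_t(X-\overline X)^2.
\]
Then $\widehat\alpha_n=1+\widehat S/\widehat I$ is the weighted least squares estimator with an unknown intercept, and $T_n=\widehat S/\widehat I^{1/2}$ is its $t$-statistic.

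Let $x^*=\max\{X_{t-1}:t\leq n,\ w_t>0\}$, and let $v^*$ be the variance estimate of its cell. We estimate the index and the rate by
\[
\widehat\beta=\frac1J\sum w_t\Delta,\qquad \widehat p=\frac{\log v^*}{\log x^*},\qquad \widehat\nu=\Big(\frac{\widehat\beta x^*}{v^*}+1-\widehat p\Big)\vee(-1),\qquad \widehat r=\frac{|\widehat\beta n|^{2-\widehat p}(x^*)^{\widehat p}}{v^*}.
\]
Undefined quantities may be given any value.

\begin{theorem}\label{feasible}
Along every null sequence,
\[
\widehat S/r_n=S_n+o_p(1),\qquad \widehat I/r_n^2=I_n+o_p(1),\qquad \widehat\nu\pto\nu.
\]
In particular, $r_n(\widehat\alpha_n-1)\dto S/I$ and $T_n\dto T$. If $\nu\in\mathcal O$, then also $\widehat r/r_n\pto1$.
\end{theorem}

\begin{proof}
\emph{Step 1: the weights.} A cell with more than one point lies above $\log n-2$ and has relative width $O(1/\log n)$. By (A3), $v$ is constant on each cell up to a uniform factor $1+o(1)$. Fix a cell, and let $v_0$ be a value of $v$ on it. Let $W_{(j)}$ be the residual of the $j$th transition from it and $v_{(j)}$ its conditional variance, both set to zero if that transition does not occur. The von Bahr--Esseen and Chebyshev inequalities give
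\[
P\Big(\Big|\sum_{j\leq m}(W_{(j)}^2-v_{(j)})\Big|>\epsilon mv_0\Big)+P\Big(\Big|\sum_{j\leq m}W_{(j)}\Big|>\epsilon m\sqrt{v_0}\Big)\leq C_\epsilon m^{-\delta/2}.
\]
Under the null, increments and residuals have the same sample variance. Since $m^{-\delta/2}\log^2n\to0$, there is a sequence $\epsilon_n\to0$ such that, with probability tending to one, $|w_tv(X_{t-1})-1|\leq\epsilon_n$ for all non-training transitions. We may assume that this always holds, because replacing a violating weight by $1/v(X_{t-1})$ preserves predictability. By (\ref{small}),
\[
\sum|w_tv(X)-1|\,a_n(X)^2\leq\epsilon_nI_n+n^{o(1)}\max_{\En}a_n^2\pto0.
\]
The left side also bounds the predictable variation of $r_n^{-1}\sum w_t(X-\mu_n)W-S_n$. So this difference and $r_n^{-2}\sum w_t(X-\mu_n)^2-I_n$ both tend to zero. Likewise, (\ref{info}) remains true with the factor $w_tv(X)$ inserted.

\medskip\noindent\emph{Step 2: the intercept.} Let $U=\sum w_tW$. This martingale has predictable variation at most $2J$, and
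\[
\widehat S=\sum w_t(X-\mu_n)W-(\overline X-\mu_n)U,\qquad \widehat I=\sum w_t(X-\mu_n)^2-J(\overline X-\mu_n)^2,\qquad \widehat\beta=\beta_n+\frac UJ.
\]
The first two assertions will follow from
\begin{equation}\label{nuis}
|\overline X-\mu_n|\,(\sqrt J+|U|)=o_p(r_n).
\end{equation}
Put $J_0=r_n^2/N^2$.

If $p<1$, the training transitions do not affect (\ref{riemann}), since $n/v(N)=n^{1-p+o(1)}$. So $J/J_0$ converges to a positive constant, $\overline X-\mu_n=o_p(N)$ and $U=O_p(J_0^{1/2})$. This gives (\ref{nuis}), and $\widehat\beta\pto\beta$ because $J_0\to\infty$.

If $p>1$, the functions $1/v$ and $g$ are uniformly bounded and $\pi_n$ is tight. So $J/n$ is bounded away from $0$ and $\infty$ in probability, $U=O_p(\sqrt n)$, $\overline X=O_p(1)$ and $\widehat\beta\pto\beta$. For $p<3/2$, (\ref{nuis}) follows from $r_n/\sqrt n\to\infty$. For $p\geq3/2$, it follows from $\overline X\pto\mu$, which Lemma \ref{occ} provides.

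Let $p=1$, so that $\mu_n=0$. With $\phi_\epsilon(z)=1/(z^2+\epsilon)$,
\[
J/J_0\geq\sum w_tv(X)a_n(X)^2\phi_\epsilon(X/N)\dto\mathcal M(\phi_\epsilon).
\]
The limit increases to infinity almost surely as $\epsilon\downarrow0$. This is clear for $\nu=\infty$. Otherwise, the positive variable $\int_0^uR_s^{-2}ds$ has the same law for every $u>0$, and letting $u\downarrow0$ shows that it is infinite. Hence $J/J_0\pto\infty$.

Next, $\sum w_tX^{3/2}=O_p(N^{3/2}J_0)$. For $\rho=\infty$, we have $J_0=n/\{2v(N)\}$, and each term is at most $C_KN^{3/2}/v(N)$ when $X\leq KN$. For $\rho<\infty$, we have $J_0=N^2/v(N)^2$, and we apply (\ref{occ1}) to the bound
\[
\frac{x^{3/2}}{v(x)}\leq C_K\frac{N^{3/2}}{v(N)^2}\,v(x)\Big(\frac{1+x}N\Big)^{-3/4},\qquad x\leq KN.
\]
Jensen's inequality now gives $\overline X=O_p\{N(J_0/J)^{2/3}\}$.

By the maximal inequality, the probability that $|U|>KJ_0^{1/2}2^{3k/5}$ and $J\leq2^kJ_0$ is at most $2K^{-2}2^{-k/5}$. Summing over $k\geq0$ shows that $\sqrt J+|U|=O_p\{J_0^{1/2}(J/J_0)^{3/5}\}$. The left side of (\ref{nuis}) is therefore $O_p\{r_n(J_0/J)^{1/15}\}=o_p(r_n)$. We also obtain $\widehat\beta-\beta_n=o_p(J_0^{-1/2})$. Recall that $J_0=g(N)^2$ for $\rho<\infty$, while $J_0\to\infty$ for $\rho=\infty$. So $\widehat\beta g(N)\pto\rho$ in every case, and $\widehat\beta\pto\beta$ if $\rho>0$.

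\medskip\noindent\emph{Step 3: the index and the rate.} If $1\leq p<3/2$, then (\ref{max}) and the weighted version of (\ref{info}) show that $x^*/N$ is bounded away from $0$ and $\infty$ in probability. We have $x^*\pto\infty$ in the other cases too: for $p<1$ because the path grows linearly, and for $p\geq3/2$ because $\pi$ has unbounded support. Since $v^*/v(x^*)\pto1$, (\ref{potter}) gives $\widehat p\pto p$. It also gives $x^*/v^*\pto\infty$ for $p<1$ and $x^*/v^*\pto0$ for $p>1$. For $1\leq p<3/2$, (A3) gives $v^*=v(N)(x^*/N)^p\{1+o_p(1)\}$. Together with Step 2, these facts prove the assertions about $\widehat\nu$ and $\widehat r$.
\end{proof}

\section{Unit Root Test and the Power Envelope}\label{sec:test}

Fix a level $\zeta\in(0,1)$. Our basic procedure is the following \emph{$t$-test}:
\begin{itemize}
\item Reject the unit root when $G_{\widehat\nu}(T_n)\leq\zeta$.
\end{itemize}
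It belongs to a family that also contains point-optimal tests. Let $\overline\gamma$ be a positive continuous function on $\mathcal O$, which specifies the alternative of interest. Let $\chi:[-1,\infty]\to[0,1]$ be continuous with compact support in $\mathcal O$. Define
\[
V_n=\{1-\chi(\widehat\nu)\}T_n+\chi(\widehat\nu)\Big(\frac{\widehat S}{\widehat r}+\frac{\overline\gamma(\widehat\nu)\widehat I}{2\widehat r^{\,2}}\Big),\qquad V=\{1-\chi(\nu)\}T+\chi(\nu)\Big(S+\frac{\overline\gamma(\nu)I}2\Big),
\]
and let $G^\chi_\nu$ be the distribution function of $V$. The test $\varphi_n^\chi$ rejects when $G^\chi_{\widehat\nu}(V_n)\leq\zeta$. The choice $\chi=0$ gives the $t$-test.

A \emph{local alternative} with parameters $(\nu,\gamma)$ is a nearly unstable sequence with index $\nu$ and $r_n(1-\alpha_n)\to\gamma\in[0,\infty)$. Put
\[
\Lambda_\gamma=\exp(-\gamma S-\gamma^2I/2),\qquad \Pi_\nu(\gamma)=\sup\big\{E[\Lambda_\gamma\varphi(S,I)]:0\leq\varphi\leq1,\ E\varphi(S,I)\leq\zeta\big\}.
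\]
For $\nu=\infty$ or $\nu\leq-1/2$, we have $\Pi_\nu(\gamma)=\Phi(\Phi^{-1}(\zeta)+\gamma)$, where $\Phi$ is the standard normal distribution function.

\begin{theorem}\label{main}
\begin{enumerate}
\item[(i)] \emph{Size.} Along every null sequence, $E\varphi_n^\chi\to\zeta$.
\item[(ii)] \emph{Envelope.} Let $\varphi_n$ be any tests with $\limsup E\varphi_n\leq\zeta$ along every null sequence. Then $\limsup E\varphi_n\leq\Pi_\nu(\gamma)$ along every local alternative with parameters $(\nu,\gamma)$. In particular, the limiting power is at most $\zeta$ when $1-\alpha_n=o(1/r_n)$.
\item[(iii)] \emph{Attainment.} Along every local alternative with $\nu\notin\mathcal O$, we have $E\varphi_n^\chi\to\Pi_\nu(\gamma)$. The same holds for $\nu\in\mathcal O$ if $\chi(\nu)=1$ and $\gamma=\overline\gamma(\nu)$.
\item[(iv)] \emph{Power of the $t$-test.} Along every local alternative, its power tends to $E[\Lambda_\gamma\one\{G_\nu(T)\leq\zeta\}]$, and this limit tends to one as $\gamma\to\infty$. The test is also consistent against every fixed irreducible kernel with $\beta>0$ and $\alpha<1$ that satisfies (A2) and (A3).
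\end{enumerate}
\end{theorem}

Since $\chi$ can equal one on any given compact subset of $\mathcal O$, the envelope is sharp at every $(\nu,\gamma)$.

\begin{remark}
Part (i) gives uniform size by the usual subsequence argument (see Andrews et al., 2020). For example, consider a class of unit root kernels that satisfy (A2) for all $x$ with common constants, and in which $v(x)/(\sigma^2x^p)\to1$ uniformly. Let $(\beta,\sigma^2)$ range over a compact subset of $(0,\infty)^2$ and $p$ over $[0,2]$. Suppose that $Q(x,x+1)\wedge Q(x+1,x)\geq\epsilon_x$ for a fixed positive sequence $(\epsilon_x)$. Every sequence from this class has a subsequence satisfying Definition \ref{def}. Hence $\sup_Q|E_Q\varphi_n^\chi-\zeta|\to0$, with no neighborhood of $p=1$ or $p=3/2$ removed.
\end{remark}

The proof rests on matching each local alternative with its own least favorable null sequence.

\begin{lemma}\label{tilt}
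Let $(Q_n)$ be a local alternative with parameters $(\nu,\gamma)$. There is a null sequence $(Q_n^0)$ with index $\nu$ such that the law $P_n$ of the sample under $Q_n$ is contiguous to its law $P_n^0$ under $Q_n^0$, and
\begin{equation}\label{llr}
\log\frac{dP_n}{dP_n^0}=-\gamma S_n^0-\frac{\gamma^2}2I_n^0+o_p(1)\qquad\text{under }P_n^0.
\end{equation}
Here the superscript $0$ marks quantities computed from $(Q_n^0)$.
\end{lemma}

\begin{proof}
For $x\in\En$, let $e=(y-\beta_n-\alpha_nx)/\sqrt{v(x)}$ and $\bar e=e\one\{|e|\leq\log n\}$. With expectations under $Q_n$, put
\[
\psi(x,y)=\frac{\bar e-E_x\bar e}{E_x(\bar ee)},\qquad \eta(x)=r_n\theta_na_n(x),\qquad Q_n^0(x,y)=Q_n(x,y)\{1+\eta(x)\psi(x,y)\}.
\]
Then $E_x\psi=0$ and $E_x(\psi e)=1$. By (A2), uniformly in $x$, we have $|\psi|\leq3\log n$, $E_x(\psi-e)^2\to0$ and $E_x|\psi|^{2+\delta}\leq C$. By (\ref{small}), $\sup|\eta\psi|\to0$. So $Q_n^0(x,\cdot)$ is a probability distribution, and its mean is
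\[
\beta_n+\alpha_nx+\theta_n(x-\mu_n)=\beta_n^0+x,\qquad\text{where }\beta_n^0=\beta_n-\theta_n\mu_n\to\beta.
\]
For $x\notin\En$, let $Q_n^0(x,\cdot)$ be Poisson with mean $\beta_n^0+x$. On $\En$ the ratio $Q_n^0/Q_n$ tends to one uniformly, and hence so does $v^0/v$. Thus $(Q_n^0)$ is a null sequence with the same $Q$, $p$, $\rho$ and $\mu_n$, and $r_n^0/r_n\to1$. In particular, $\eta=\{\gamma+o(1)\}a_n^0$ uniformly.

Write $\eta_t=\eta(X_{t-1})$ and $\psi_t=\psi(X_{t-1},X_t)$. As long as the chain stays in $\En$,
\begin{equation}\label{llr2}
\log\frac{dP_n}{dP_n^0}=-\sum\log(1+\eta_t\psi_t)=-\sum\eta_t\psi_t+\{\tfrac12+o(1)\}\sum\eta_t^2\psi_t^2.
\end{equation}
Under $Q_n^0$, we have $E_x^0\psi=\eta(x)E_x\psi^2=\eta(x)\{1+o(1)\}$. The variable $\psi-E_x^0\psi$ differs from the standardized residual of $Q_n^0$ by a centered variable whose variance tends to zero uniformly. Since $I_n^0=O_p(1)$, it follows that $\sum\eta_t\psi_t=\gamma S_n^0+\gamma^2I_n^0+o_p(1)$. By (M), $\sum\eta_t^2\psi_t^2=\gamma^2I_n^0+o_p(1)$. This proves (\ref{llr}).

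In cases (a) and (c), the limit of (\ref{llr}) is $\mathcal N(-\gamma^2/2,\gamma^2)$, and contiguity follows from Le Cam's first lemma (van der Vaart, 1998, Chapter 6). In case (b), (\ref{max}) and (\ref{cut}) give $\sum\eta_t^2=O_p(1)$ under $P_n$. Under $P_n$, the $\psi_t$ are martingale differences with bounded conditional variances. So (\ref{llr2}) is tight under $P_n$, which again gives contiguity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) For fixed $I$, the variable $V$ is strictly increasing in $S$. Also $\chi$ vanishes in a neighborhood of the complement of $\mathcal O$. By Proposition \ref{laws}, each $G^\chi_\nu$ is therefore continuous, and $\nu\mapsto G_\nu^\chi$ is continuous for the uniform norm. Theorems \ref{limit} and \ref{feasible} give
\begin{equation}\label{joint}
\big(G^\chi_{\widehat\nu}(V_n),S_n,I_n\big)\dto\big(G^\chi_\nu(V),S,I\big),
\end{equation}
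and $G^\chi_\nu(V)$ is uniform on $(0,1)$.

(ii) Take $(Q_n^0)$ from Lemma \ref{tilt}. Every subsequence has a further subsequence along which $(\varphi_n,S_n^0,I_n^0)$ converges in law under $P_n^0$ to some $(\varphi,S,I)$, with $E\varphi\leq\zeta$. By Le Cam's third lemma, the power along it tends to $E[\Lambda_\gamma E(\varphi\mid S,I)]\leq\Pi_\nu(\gamma)$.

(iii) Apply (\ref{joint}) to $(Q_n^0)$. By Le Cam's third lemma, the power of $\varphi_n^\chi$ tends to
\begin{equation}\label{power}
E[\Lambda_\gamma\one\{G_\nu^\chi(V)\leq\zeta\}].
\end{equation}
By the Neyman--Pearson lemma, this equals $\Pi_\nu(\gamma)$ whenever $\Lambda_\gamma$ is a nonincreasing function of $V$. In the normal cases, $\Lambda_\gamma=\exp(-\gamma V-\gamma^2/2)$. For $\nu=0$, we have $V=-I^{-1/2}$ and $\Lambda_\gamma=\exp(\gamma-\gamma^2I/2)$. If $\chi(\nu)=1$ and $\gamma=\overline\gamma(\nu)$, then $\Lambda_\gamma=\exp(-\gamma V)$. The condition holds in all three cases.

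(iv) The limiting power is (\ref{power}) with $\chi=0$. Contiguity gives $E\Lambda_\gamma=1$. If $q$ is a $\zeta$-quantile of $G_\nu$, the limiting acceptance probability is thus
\[
E[\Lambda_\gamma\one\{S>q\sqrt I\}]\leq E\exp(-\gamma q\sqrt I-\gamma^2I/2).
\]
The last integrand is at most $e^{q^2/2}$, and it tends to zero as $\gamma\to\infty$ because $I>0$.

Now fix a kernel with $\alpha<1$. Foster's criterion with the function $x$ shows that the chain is positive recurrent, with an invariant law $\pi$ of finite mean. The function $(1+x^2)/v(x)$ is $\pi$-integrable. For $p>1$, it is at most $C(1+x)$. For $p\leq1$, we have $E_x(x+\Delta)^2\leq\alpha'x^2+C$ with $\alpha'<1$, so $\pi$ has a finite second moment.

In each cell, the training increments satisfy $m\widehat v\geq\frac12\sum_{j\leq m/2}(\Delta_{(2j)}-\Delta_{(2j-1)})^2$. By (\ref{anti}), which uses only (A2), each square exceeds $cv_0$ with conditional probability at least $c$. Chebyshev's inequality and a union bound over the cells show that $w_t\leq C/v(X_{t-1})$ for all $t\leq n$, with probability $1-O(m^{-1}\log^2n)$. Each fixed state $x$ eventually forms its own cell, where $\widehat v\pto v(x)$. The ergodic theorem and truncation now give $\overline X=O_p(1)$ and $\widehat I/n\pto\min_a\sum_x\pi(x)(x-a)^2/v(x)>0$. Moreover,
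\[
\widehat S=-(1-\alpha)\widehat I+\sum w_t(X-\overline X)W=-(1-\alpha)\widehat I+O_p(\sqrt n).
\]
Hence $T_n\pto-\infty$. The family $\{G_\nu\}$ is tight by Proposition \ref{laws}, so $G_{\widehat\nu}(T_n)\pto0$.
\end{proof}

\begin{remark}
Suppose that $Q_n(x,\cdot)$ is Poisson, or negative binomial with a fixed size parameter. Then the bound in (ii) applies even to tests that are valid only within that family. To see this, take $Q_n^0(x,\cdot)$ in the same family, with mean $\lambda^0=\beta_n^0+x$, and put $\lambda=\beta_n+\alpha_nx$. These are natural exponential families. If $\mathsf V(u)$ is the variance at mean $u$, the log-likelihood ratio of a transition to $y$ is
\[
-(y-\lambda^0)\int_\lambda^{\lambda^0}\frac{du}{\mathsf V(u)}-\int_\lambda^{\lambda^0}\frac{\lambda^0-u}{\mathsf V(u)}\,du.
\]
Here $\lambda^0-\lambda=\theta_n(x-\mu_n)$, and $\mathsf V(u)/\mathsf V(\lambda^0)\to1$ uniformly. This gives (\ref{llr}), and contiguity follows from $E\Lambda_\gamma=1$. In the Poisson case $\mu_n=0$, so the bound also holds when $\beta$ is known, which is the setting of Barreto-Souza and Chan (2024).
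\end{remark}

\section{Discussion and Future Research}\label{sec:disc}

The local unit root problem for a count autoregression depends on the conditional distribution only through a rate $r_n$ and an index $\nu$. The data reveal enough about both to give exact asymptotic size and to attain the power envelope. The meaning of the null does change with the dispersion. For $p>1$, an irreducible unit root chain has a stationary distribution with infinite mean, so a unit root in overdispersed counts need not signal non-stationarity.

The results are asymptotic, and no simulations or data analysis are reported. The cells and the training size were chosen to keep the proofs short, and they are likely to waste many observations in series of moderate length. For $p=1$, the intercept may be estimated only at a logarithmic rate (Wei and Winnicki, 1990; Lu, 2026), so convergence can be slow. Smoother weights and bootstrap calibration would be worth studying.

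Our power results concern local and fixed alternatives. A theory for all intermediate sequences would lead to confidence intervals for $\alpha$ that are uniform over both persistence and dispersion. Two further open problems are vanishing overdispersion, such as $v_n(x)=\beta+x+x^2/n$, which (A3) excludes, and adaptation in higher-order INGARCH models, where the variance depends on an unobserved intensity.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Aknouche, A. and Francq, C. (2023). Two-stage weighted least squares estimator of the conditional mean of observation-driven time series models. \emph{J. Econometrics} 237, 105174.

Andrews, D.W.K., Cheng, X. and Guggenberger, P. (2020). Generic results for establishing the asymptotic size of confidence sets and tests. \emph{J. Econometrics} 218, 496--531.

Anne, G., Lu, Y., Yu, X. and Zhou, X. (2026). Near-unit-root theory for affine processes. arXiv:2605.27859.

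Barreto-Souza, W. and Chan, N.H. (2024). Nearly unstable integer-valued ARCH process and unit root testing. \emph{Scand. J. Statist.} 51, 402--424. arXiv:2107.07963.

Boswijk, H.P. and Zu, Y. (2018). Adaptive wild bootstrap tests for a unit root with non-stationary volatility. \emph{Econom. J.} 21, 87--113.

Chan, N.H. and Wei, C.Z. (1987). Asymptotic inference for nearly nonstationary AR(1) processes. \emph{Ann. Statist.} 15, 1050--1063.

Conley, T.G., Hansen, L.P., Luttmer, E.G.J. and Scheinkman, J.A. (1997). Short-term interest rates as subordinated diffusions. \emph{Rev. Financ. Stud.} 10, 525--577.

Dickey, D.A. and Fuller, W.A. (1979). Distribution of the estimators for autoregressive time series with a unit root. \emph{J. Amer. Statist. Assoc.} 74, 427--431.

Drost, F.C., van den Akker, R. and Werker, B.J.M. (2009). The asymptotic structure of nearly unstable non-negative integer-valued AR(1) models. \emph{Bernoulli} 15, 297--324.

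Elliott, G., Rothenberg, T.J. and Stock, J.H. (1996). Efficient tests for an autoregressive unit root. \emph{Econometrica} 64, 813--836.

Isp\'any, M., Pap, G. and van Zuijlen, M.C.A. (2003). Asymptotic inference for nearly unstable INAR(1) models. \emph{J. Appl. Probab.} 40, 750--765.

Jacod, J. and Shiryaev, A.N. (2003). \emph{Limit Theorems for Stochastic Processes}, 2nd ed. Springer.

Jansson, M. (2008). Semiparametric power envelopes for tests of the unit root hypothesis. \emph{Econometrica} 76, 1103--1142.

Jeganathan, P. (1995). Some aspects of asymptotic theory with applications to time series models. \emph{Econometric Theory} 11, 818--887.

Kim, J. and Park, J.Y. (2017). Asymptotics for recurrent diffusions with application to high frequency regression. \emph{J. Econometrics} 196, 37--54.

Kurtz, T.G. (1991). Random time changes and convergence in distribution under the Meyer--Zheng conditions. \emph{Ann. Probab.} 19, 1010--1034.

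Kurtz, T.G. and Protter, P. (1991). Weak limit theorems for stochastic integrals and stochastic differential equations. \emph{Ann. Probab.} 19, 1035--1070.

Lu, Y. (2026). Drift inference for unit-root Galton--Watson processes with immigration. arXiv:2609.17999.

Lu, Y. and Isp\'any, M. (2026). Consistent intercept estimation and inference for unit-root INAR(2) processes. arXiv:2609.23339.

Lu, Y. and Zhu, F. (2026). Stationary unit roots and inference in softplus INGARCH models. arXiv:2610.19421.

Nelson, D.B. (1990). Stationarity and persistence in the GARCH(1,1) model. \emph{Econometric Theory} 6, 318--334.

Phillips, P.C.B. (1987). Towards a unified asymptotic theory for autoregression. \emph{Biometrika} 74, 535--547.

Pitman, J. and Yor, M. (1982). A decomposition of Bessel bridges. \emph{Z. Wahrsch. Verw. Gebiete} 59, 425--457.

Revuz, D. and Yor, M. (1999). \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

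Rodrigues, P.M.M. and Rubia, A. (2004). On the small sample properties of Dickey--Fuller and maximum likelihood unit root tests on discrete-sampled short-term interest rates. Working paper.

Taylor, L.R. (1961). Aggregation, variance and the mean. \emph{Nature} 189, 732--735.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\leq r\leq2$. \emph{Ann. Math. Statist.} 36, 299--303.

Wefelmeyer, W. (1996). Quasi-likelihood models and optimal inference. \emph{Ann. Statist.} 24, 405--422.

Wefelmeyer, W. (1997). Adaptive estimators for parameters of the autoregression function of a Markov chain. \emph{J. Statist. Plann. Inference} 58, 389--398.

Wei, C.Z. and Winnicki, J. (1990). Estimation of the means in the branching process with immigration. \emph{Ann. Statist.} 18, 1757--1773.

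\endgroup
\end{document}
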